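\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\Var}{\operatorname{\mathsf{Var}}}
\newcommand{\Cov}{\operatorname{\mathsf{Cov}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\muos}{\mu_{\mathrm{os}}}
\newcommand{\hmuos}{\widehat{\mu}_{\mathrm{os}}}
\newcommand{\hd}{\widehat{d}}
\newcommand{\sfe}{\mathsf{e}}
\newcommand{\he}{\widehat{\mathsf{e}}}
\newcommand{\sfc}{\mathsf{C}}
\newcommand{\sfv}{\mathsf{V}}
\newcommand{\sfr}{\mathsf{R}}
\newcommand{\pto}{\xrightarrow{\,\mathrm{p}\,}}

\title{A short proof of consistency for the out-of-source error estimator in multi-source cross validation}
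\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When data are collected from several sources, the out-of-source error measures how well a rule trained on one source performs on another. Afendras and Markatou proposed an unbiased estimator of this error. Their main theorem says that its variance tends to zero if the loss is continuous, the fitted rules converge in probability to constants, and the losses have a bounded moment of order greater than two. We give a short, self-contained proof of this theorem in full generality. We replace each fitted rule by its limit and bound the cost of doing so with the triangle inequality, so that no covariance between the observed losses has to be examined. Finally, as a separate matter, we supply a term that is missing from the variance formula on which the original proof rests.
\end{abstract}

\section{Introduction}
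\label{sec.intr}

A prediction rule is often used far from the place where it was trained. A classifier of electrocardiograms, for instance, may be fitted to the records of one hospital and applied to the patients of another. Its accuracy at the first hospital can then be a poor guide to its accuracy at the second \citep{Leinonen2024}.

Cross validation can be adapted to this situation by letting the sources play the role of folds. \citet{GS2013} analyze the procedure that holds out one source and trains on all the others. \citet{Bernau2014} and \citet{Trippa2015} train on one study at a time and validate on each remaining study.

\citet{AM2016} define the \emph{out-of-source} (OOS) error as a weighted mean of such pairwise errors, allowing sources of unequal size. Their main result, Theorem~2 of that paper, is that the variance of the natural unbiased estimator tends to zero. To prove it they expand the variance into one family of variances and four families of covariances. Two of these five families are bounded directly. The other three are shown to vanish by weak convergence and uniform integrability, applied to the losses and to their products. We know of no other proof in the literature.

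The device we use instead, comparing a fitted rule with a fixed one, is well established. \citet{DvdL2005} use it to obtain asymptotic normality of cross-validated risks for bounded losses. \citet{Wager2019} uses it for squared error loss, and \citet{BBJM2020} give a general form of it under stability conditions. It also underlies the sample splitting lemma of semiparametric inference \citep[see][Lemma~1]{Kennedy2022}. These works aim at the scale $n^{-1/2}$, and so they analyze the remainder conditionally on the training data. Our observation is that the theorem of \citeauthor{AM2016} needs neither this conditioning nor an expansion of the variance. The remainder is an average of identically distributed terms, so its $L^2$ norm is at most that of one term, however the terms depend on each other.

Section~\ref{sec.motiv} explains why it pays to avoid the expansion, and Section~\ref{sec.frame} fixes the setting. The results are stated in Section~\ref{sec.est} and discussed in Section~\ref{sec.disc}. Appendix~\ref{app.ms} recalls, with its proof, the one classical lemma we need, and Appendix~\ref{app.pr} proves the results.

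\section{Motivation}
\label{sec.motiv}

Every observation is used both for training and for testing. Two losses can therefore be dependent in many ways, and an exact variance formula has to account for all of them. One kind of dependence is absent from the formula in Theorem~1(b) of \citet{AM2016}; here and below we refer to the arXiv version of that paper.

\begin{example}
\label{ex.motiv}
Take $n/2$ observations from $N(0,1)$ and $n/2$ from $N(\mu,1)$, all independent. Let the rule be the sample mean and the loss be squared error. Write $D$ for the difference of the two sample means and $s_j^2$ for the mean squared deviation of sample $j$ from its own mean. Testing on source $j$ the rule trained on the other source gives the average loss $A_j=s_j^2+D^2$, and the OOS error is estimated by $(A_1+A_2)/2$.

For two sources, the formula just cited reduces to $\{\Var(A_1)+\Var(A_2)\}/4$. However, $s_1^2$, $s_2^2$ and $D$ are independent, and $D$ is normal with squared mean $\mu^2$ and variance $4/n$. The true variance thus exceeds this value by
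\[
\tfrac12\Cov(A_1,A_2)=\tfrac12\Var(D^2)=\frac{8\mu^2}{n}+\frac{16}{n^2}.
\]
For $\mu\ne0$ the discrepancy has the same order as the variance itself.
\end{example}

The omission can be repaired (Section~\ref{ssec.exact}), and the consistency theorem is true as stated. Still, the example suggests looking for an argument in which the kinds of dependence are never listed.

\section{Framework and notation}
\label{sec.frame}

We work in the setting of \citet{AM2016}. There are $k\ge2$ sources, with distributions $F_1,\ldots,F_k$ and positive proportions $p_1,\ldots,p_k$ summing to one; none of these depends on $n$. The observations $Z_1,\ldots,Z_n$ are independent. Their indices are partitioned into sets $S_1,\ldots,S_k$ of sizes $n_j=np_j$, and $Z_i\sim F_j$ for $i\in S_j$. Limits are taken as $n\to\infty$ through values for which the $n_j$ are integers.

The rule $\hd_l=\hd_{l,n}$ is a measurable function of the observations of source $l$, with values in a metric space. The loss $L(z,d)$ is real, nonnegative and jointly measurable. We write $\|X\|=(\E X^2)^{1/2}$, and $\sum_{j\ne l}$ denotes a sum over ordered pairs of distinct sources.

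Whenever such a pair $(j,l)$ is under discussion, $Z$ stands for a variable with distribution $F_j$ that is independent of all the data. The expected loss on source $j$ of the rule trained on source $l$ is $\sfe_{j;l}=\E L(Z,\hd_l)$, and the OOS error is
\begin{equation}
\label{eq.oos}
\muos=\sum_{j\ne l}w_{jl}\,\sfe_{j;l},
\qquad\text{where}\quad w_{jl}=\frac{p_jp_l}{1-p_j}.
\end{equation}
The weights $w_{jl}$ are positive and sum to one. Note that $\muos$ depends on $n$ through the rules.

Since $\hd_l$ does not involve the observations of source $j$,
\begin{equation}
\label{eq.law}
(Z_i,\hd_l)\ \text{ has the same distribution as }\ (Z,\hd_l)\quad\text{for every } i\in S_j.
\end{equation}

\section{The OOS error estimation}
\label{sec.est}

We recall the estimator, bound its variance, and deduce its consistency from the bound.

\subsection{The estimator}

Replacing each expected loss in \eqref{eq.oos} by the corresponding sample average gives
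\begin{equation}
\label{eq.est}
\hmuos=\sum_{j\ne l}w_{jl}\,\he_{j;l},
\qquad\text{where}\quad \he_{j;l}=\frac1{n_j}\sum_{i\in S_j}L(Z_i,\hd_l).
\end{equation}
Because $w_{jl}/n_j=n_l/\{n(n-n_j)\}$, this is the estimator in equation~(2) of \citet{AM2016}.

\subsection{Bias, variance and consistency of $\hmuos$}

Given nonrandom rules $d_1,\ldots,d_k$, put
\[
\delta_{j;l}=\big\|L(Z,\hd_l)-L(Z,d_l)\big\|,
\qquad
\tau_{j;l}=\sqrt{\Var L(Z,d_l)}.
\]
Each of these quantities concerns a single test observation, and only $\delta_{j;l}$ depends on $n$. Part~(a) of the next result is due to \citeauthor{AM2016}. Part~(b) takes the place of their variance formula.

\begin{theorem}
\label{thm.bound}
Suppose that $L(Z,\hd_l)$ and $L(Z,d_l)$ are square integrable for every pair $j\ne l$. Then
\begin{enumerate}[label=\rm(\alph*)]
\item $\E\hmuos=\muos$;
\item $\displaystyle\sqrt{\Var(\hmuos)}\le\sum_{j\ne l}w_{jl}\Big(\delta_{j;l}+\frac{\tau_{j;l}}{\sqrt{n_j}}\Big)$.
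\end{enumerate}
\end{theorem}

The conditions of \citeauthor{AM2016} make this bound tend to zero. They are the following.
\begin{enumerate}[label=\rm C.\arabic*:,ref=\rm C.\arabic*,leftmargin=36pt]
\item\label{c1} For each $l$ there is a nonrandom $d_l$ with $\hd_{l,n}\pto d_l$.
\item\label{c2} For some $\theta>0$ and $M<\infty$, the bound $\E\big[L(Z,\hd_{l,n})^{2+\theta}\big]\le M$ holds for every $n$ and every pair $j\ne l$.
\end{enumerate}

\begin{theorem}[\citealp{AM2016}, Theorem 2]
\label{thm.cons}
Assume \ref{c1} and \ref{c2}, and let $L(z,d)$ be continuous in $d$ for each $z$. Then
\[
\E(\hmuos-\muos)^2=\Var(\hmuos)\to0,
\]
and in particular $\hmuos-\muos\pto0$.
\end{theorem}

\begin{remark}
The original statement assumes that $L$ is continuous. Our proof uses only that, for each pair $j\ne l$, the map $L(z,\cdot)$ is continuous at the point $d_l$ for $F_j$-almost every $z$. It therefore also covers the 0--1 loss of a linear classifier, when the test distribution puts no mass on the limiting decision boundary.
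\end{remark}

Theorem~\ref{thm.bound} holds for each $n$, and so it can also yield a rate.

\begin{example}
\label{ex.abs}
Let $F_j$ be a distribution on the real line with mean $\mu_j$ and finite variance $\sigma_j^2$. Take $L(z,d)=|z-d|$, let $\hd_l$ be the sample mean of source $l$, and put $d_l=\mu_l$. The loss is $1$-Lipschitz in each argument, so
\[
\delta_{j;l}\le\|\hd_l-\mu_l\|=\frac{\sigma_l}{\sqrt{n_l}},
\qquad
\tau_{j;l}\le\|L(Z,\mu_l)-L(\mu_j,\mu_l)\|\le\sigma_j.
\]
Hence
\[
\Var(\hmuos)\le\frac1n\bigg\{\sum_{j\ne l}w_{jl}\Big(\frac{\sigma_l}{\sqrt{p_l}}+\frac{\sigma_j}{\sqrt{p_j}}\Big)\bigg\}^2.
\]
For this loss, \citet[Example~3(a)]{AM2016} assume moments of order greater than two and obtain convergence without a rate.
\end{example}

\subsection{On the exact variance}
\label{ssec.exact}

For completeness we record the corrected variance formula. It plays no part in the proof of Theorem~\ref{thm.cons}. As in \citet{AM2016}, where a rule is a function of a set of observations, suppose here that each rule is symmetric in its training data.

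Write $\ell_{i,l}=L(Z_i,\hd_l)$. For distinct sources $j,l,m$, and for $i\ne i'$ in $S_j$, $u\in S_l$ and $v\in S_m$, let
\begin{align*}
\sfv_{j;l}&=\Var(\ell_{i,l}), &
\sfc_{j;l}&=\Cov(\ell_{i,l},\ell_{i',l}), &
\sfr_{j,l}&=\Cov(\ell_{i,l},\ell_{u,j}),\\
\sfc_{j;l,m}&=\Cov(\ell_{i,l},\ell_{i,m}), &
\sfc_{j,m;l}&=\Cov(\ell_{i,l},\ell_{v,l}), &
\sfc_{j,m;l,j}&=\Cov(\ell_{i,l},\ell_{v,j}).
\end{align*}
By symmetry these values do not depend on the choice of $i,i',u,v$. The second row is not needed when $k=2$, nor is $\sfc_{j;l}$ when $n_j=1$.

\begin{proposition}
\label{prop.exact}
If the rules are symmetric and $L(Z,\hd_l)$ is square integrable for every pair $j\ne l$, then
\begin{align*}
\Var(\hmuos)={}&\sum_{j\ne l}\frac{w_{jl}^2}{n_j}\big\{\sfv_{j;l}+(n_j-1)\sfc_{j;l}\big\}\\
&+\sum_{j,l,m\ \mathrm{distinct}}w_{jl}\Big\{\frac{w_{jm}}{n_j}\,\sfc_{j;l,m}+w_{ml}\,\sfc_{j,m;l}+2w_{mj}\,\sfc_{j,m;l,j}\Big\}\\
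&+\sum_{j\ne l}w_{jl}w_{lj}\,\sfr_{j,l}.
\end{align*}
\end{proposition}

The first two sums make up the expression in Theorem~1(b) of \citet{AM2016}. The third arises when two sources exchange the roles of training set and test set, as in Example~\ref{ex.motiv}.

\section{Discussion}
\label{sec.disc}

The consistency of $\hmuos$ rests on two facts. A single loss changes little in mean square when the fitted rule is replaced by its limit. After this replacement, each pairwise error estimate is an average of independent, identically distributed variables. The triangle inequality joins the two facts, and it makes no use of the dependence within or between the pairwise estimates.

The price of ignoring that dependence is that Theorem~\ref{thm.bound}(b) is only an upper bound. This is no loss for consistency, and in Example~\ref{ex.abs} the bound is already of order $1/n$ for the variance. Exact standard errors do depend on the covariances, including the last sum in Proposition~\ref{prop.exact}.

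\appendix

\section{On convergence in mean square}
\label{app.ms}

The following lemma is a special case of Vitali's convergence theorem, and the proof is the standard one. For another use of Vitali's theorem to pass from a fitted predictor to its limit, see \citet[Appendix~D]{FT2023}.

\begin{lemma}
\label{lem.ms}
Let $X_n\ge0$ satisfy $X_n\pto X$ and $\E X_n^{2+\theta}\le M$ for all $n$, where $\theta>0$ and $M<\infty$. Then $\|X\|<\infty$ and $\|X_n-X\|\to0$.
\end{lemma}

\begin{proof}
Fatou's lemma, along an almost surely convergent subsequence, gives $\E X^{2+\theta}\le M$. Thus $\|X\|<\infty$, and $D_n=|X_n-X|\le\max(X_n,X)$ satisfies $\E D_n^{2+\theta}\le2M$. For $\varepsilon>0$, H\"older's inequality gives
\[
\E D_n^2\le\varepsilon^2+\E\big[D_n^2\,\mathbf 1\{D_n>\varepsilon\}\big]
\le\varepsilon^2+(2M)^{2/(2+\theta)}\,\PP(D_n>\varepsilon)^{\theta/(2+\theta)}.
\]
Let $n\to\infty$ and then $\varepsilon\to0$.
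\end{proof}

\section{Proofs}
\label{app.pr}

\begin{proof}[Proof of Theorem~\ref{thm.bound}]
(a) By \eqref{eq.law}, $\E\he_{j;l}=\sfe_{j;l}$. Now compare \eqref{eq.oos} with \eqref{eq.est}.

(b) Put $a_{j;l}=\E L(Z,d_l)$ and write
\[
\he_{j;l}-a_{j;l}
=\frac1{n_j}\sum_{i\in S_j}\big\{L(Z_i,\hd_l)-L(Z_i,d_l)\big\}
+\frac1{n_j}\sum_{i\in S_j}\big\{L(Z_i,d_l)-a_{j;l}\big\}.
\]
By \eqref{eq.law}, every term of the first average has norm $\delta_{j;l}$, so that average has norm at most $\delta_{j;l}$. The terms of the second average are independent, with mean zero and variance $\tau_{j;l}^2$, so its norm is $\tau_{j;l}/\sqrt{n_j}$. A variance is at most the mean squared distance from any constant. Hence, by the triangle inequality,
\[
\sqrt{\Var(\hmuos)}
\le\Big\|\sum_{j\ne l}w_{jl}\,(\he_{j;l}-a_{j;l})\Big\|
\le\sum_{j\ne l}w_{jl}\Big(\delta_{j;l}+\frac{\tau_{j;l}}{\sqrt{n_j}}\Big).\qedhere
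\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.cons}]
Fix $j\ne l$. By \ref{c1}, every subsequence has a further subsequence along which $\hd_{l,n}\to d_l$ almost surely, so continuity gives $L(Z,\hd_{l,n})\pto L(Z,d_l)$. By \ref{c2} and Lemma~\ref{lem.ms}, these variables are square integrable and $\delta_{j;l}\to0$. Also, $\tau_{j;l}$ is a finite constant and $n_j\to\infty$. Each of the $k(k-1)$ terms of the bound in Theorem~\ref{thm.bound}(b) therefore tends to zero, and $\Var(\hmuos)\to0$. Theorem~\ref{thm.bound}(a) and Chebyshev's inequality give the remaining assertions.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop.exact}]
By \eqref{eq.est}, $\Var(\hmuos)$ is the sum of $w_{jl}w_{j'l'}\Cov(\he_{j;l},\he_{j';l'})$ over all pairs $j\ne l$ and $j'\ne l'$. We sort the terms by the number of sources common to $\{j,l\}$ and $\{j',l'\}$. If there is none, the covariance is zero by independence.

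If there are two, then $(j',l')$ is $(j,l)$ or $(l,j)$. By bilinearity the covariance is $\{\sfv_{j;l}+(n_j-1)\sfc_{j;l}\}/n_j$ or $\sfr_{j,l}$, respectively. These cases give the first and third sums.

If there is exactly one, then $(j',l')$ is $(j,m)$, $(m,l)$, $(m,j)$ or $(l,m)$ for some $m\notin\{j,l\}$. In the first case the covariance is $\sfc_{j;l,m}/n_j$, because $\ell_{i,l}$ and $\ell_{i',m}$ are independent for $i\ne i'$ in $S_j$. In the second and third cases it is $\sfc_{j,m;l}$ and $\sfc_{j,m;l,j}$. Interchanging the two pairs maps the terms of the fourth case bijectively onto those of the third, which accounts for the factor $2$. This gives the second sum.
\end{proof}

\end{document}
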